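# A short proof of the asymptotic variance formula for the continuous-time kernel density estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Sköld and Hössjer (1999) found the exact $\log(h^{-1})/T$ asymptotics of the variance of the kernel density estimator with bandwidth $h$ for a stationary process observed on $[0,T]$. Their conditions are weak long-range dependence, continuity of the marginal density near the level considered, and convergence of the joint density of the process and its difference quotient near that level and slope zero. We prove their theorem, for every bounded and compactly supported kernel, by a change of the time lag and the bounded convergence theorem. The argument also gives their formula for the integrated variance, with square integrability replacing their regularity conditions on the marginal density.

*Keywords:* Kernel density estimation; Continuous-time processes; Asymptotic variance

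## 1. Introduction

When a density is estimated from $n$ weakly dependent observations, a kernel estimator with bandwidth $h$ typically has variance of order $(nh)^{-1}$. For a stationary process observed over an interval $[0,T]$ the order depends on the regularity of the sample paths. Castellana and Leadbetter (1986) gave conditions, suited to irregular paths, for the order $T^{-1}$, and Blanke and Bosq (1997) studied the $(\log T)/T$-rate that arises for smooth paths. The exact constant in the smooth case is the main result of Sköld and Hössjer (1999, Theorem 2.1). They cut the covariance integral at two points, which must move with $h$ at compatible speeds, and estimate the three pieces and a remainder separately. The calculation is written out for the uniform kernel. Similar cuts give variance bounds in related models, see e.g. Delattre et al. (2020, Section 4). Later work on these rates includes Blanke and Bosq (2000) and Sköld (2001). We have not been able to consult those two papers, and the original proof is the only one of the theorem that we know.

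We will show that the moving cuts are unnecessary. When the lag is measured on a logarithmic scale, the normalized variance becomes, up to a negligible tail, the integral over $(0,1)$ of a bounded function that converges pointwise to a constant. The use of difference quotients is taken from Sköld and Hössjer, and the covariance bound at short lags is standard. Exponential changes of time are familiar from limit theorems for occupation times of planar Brownian motion (Kasahara and Kotani, 1979). Our contribution is to apply such a change to the lag, so that bounded convergence replaces the separate estimates. Section 2 contains the proof and its integrated version, and Section 3 treats the case where the joint density is only bounded. No result from the cited papers is used.

## 2. The kernel density estimator

Let $X_t$ be a measurable, strictly stationary real process with marginal density $f$. Let $K$ be a bounded measurable function with compact support and $\int K=1$. It need not be symmetric or non-negative. With $K_h(x)=h^{-1}K(x/h)$, the estimator at the level $u$ is

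$$f_h(u)=\frac1T\int_0^T Z_t\,\mathrm dt,\qquad Z_t=K_h(X_t-u). \tag{2.1}$$

Put $\alpha_h(\tau,u)=\mathrm{Cov}(Z_0,Z_\tau)$. Fubini's theorem and stationarity give

$$T\,\mathrm{Var}(f_h(u))=2\int_0^T(1-\tau/T)\,\alpha_h(\tau,u)\,\mathrm d\tau. \tag{2.2}$$

For $\tau>0$ we write $Y_\tau=(X_\tau-X_0)/\tau$.

**Theorem 2.1.** *Suppose that $f$ is bounded near $u$, and that*

1. *$\int_\delta^\infty|\alpha_h(\tau,u)|\,\mathrm d\tau=\mathrm o(\log(h^{-1}))$ as $h\to0$, for each $\delta>0$;*
2. *for small $\tau>0$ the pair $(X_0,Y_\tau)$ has a density, and $f_{X_0,Y_\tau}(x,y)$ tends to a finite limit $c=f_{X_0,X_0'}(u,0)$ as $(x,y,\tau)\to(u,0,0)$.*

*Then, as $h\to0$, uniformly in $T\geqslant1$,*

$$\mathrm{Var}(f_h(u))=2f_{X_0,X_0'}(u,0)\log(h^{-1})T^{-1}+\mathrm o(\log(h^{-1})T^{-1}). \tag{2.3}$$

**Proof.** Since $f$ is bounded near $u$, there is a constant $C$ such that, for all small $h$ and all $\tau$,

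$$|EZ_0|\leqslant C,\qquad |\alpha_h(\tau,u)|\leqslant EZ_0^2\leqslant C/h. \tag{2.4}$$

For small $\tau$, the density of $(X_0,X_\tau)$ at $(x,x')$ is $\tau^{-1}f_{X_0,Y_\tau}(x,(x'-x)/\tau)$. Taking $x=u+ha$ and $x'=u+hb$, we obtain

$$\tau\alpha_h(\tau,u)=\iint K(a)K(b)\,f_{X_0,Y_\tau}\bigl(u+ha,\,(b-a)h/\tau\bigr)\,\mathrm da\,\mathrm db-\tau(EZ_0)^2. \tag{2.5}$$

Here $a$ and $b$ range over a bounded set and $\int K=1$, so assumption 2 gives

$$g_h(\tau):=(\tau+h)\,\alpha_h(\tau,u)\to c\qquad\text{as }\tau\to0\text{ and }h/\tau\to0. \tag{2.6}$$

In particular, we can fix $\delta\in(0,1)$ such that $|g_h(\tau)|\leqslant c+1$ when $\tau\leqslant\delta$ and $h/\tau\leqslant\delta$. When $h/\tau>\delta$, (2.4) gives $|g_h(\tau)|\leqslant C(1+1/\delta)$. Thus $g_h$ is bounded on $(0,\delta]$, uniformly for small $h$.

Put $L=\log(1+\delta/h)$ and substitute

$$\tau=\tau_s=h(\mathrm e^{Ls}-1),\qquad \mathrm d\tau=L(\tau+h)\,\mathrm ds.$$

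As $s$ runs from $0$ to $1$, the lag runs from $0$ to $\delta$, and (2.2) becomes

$$\frac{T\,\mathrm{Var}(f_h(u))}{2L}=\int_0^1(1-\tau_s/T)\,g_h(\tau_s)\,\mathrm ds+\frac1L\int_\delta^T(1-\tau/T)\,\alpha_h(\tau,u)\,\mathrm d\tau. \tag{2.7}$$

Let $h\to0$ along any sequence, with $T\geqslant1$ varying arbitrarily. Then $L\sim\log(h^{-1})$, so the last term vanishes by assumption 1. For each $s\in(0,1)$,

$$\tau_s\leqslant(h+\delta)\mathrm e^{-L(1-s)}\to0,\qquad \tau_s/h=\mathrm e^{Ls}-1\to\infty.$$

By (2.6) the first integrand tends to $c$, and by bounded convergence so does its integral. This is (2.3). □

**Remark 2.1.** Theorem 2.1 of Sköld and Hössjer (1999) is contained in the statement above, including the case $c=0$. They assume ergodicity, continuity of $f$ near $u$, a finite limit for the integral in assumption 1, and assumption 2 with $\tau=0$ included (where $Y_0=X_0'$). Their conclusion is (2.3) as $h\to0$ and $T\to\infty$. That the tail integral need only be $\mathrm o(\log(h^{-1}))$ is their Remark 2.1.

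**Remark 2.2.** The original proof cuts at $\gamma(h)h$ and $\delta(h)$. The two functions are subject to six conditions:

$$\gamma\to\infty,\quad \gamma=\mathrm o(\log(h^{-1})),\quad \gamma h<\delta,\quad \delta\to0,\quad \delta/h\to\infty,\quad \int_{\delta(h)}^\infty|\alpha_h|\,\mathrm d\tau=\mathrm o(\log(h^{-1})).$$

The existence of such a $\delta(h)$ rests on a diagonal argument. The purpose of the cuts is to remove the lags of order $h$ and of order $1$, where (2.6) does not apply. In (2.7), $\delta$ is a constant, and these two ranges of lags shrink to the endpoints $s=0$ and $s=1$. They therefore need no treatment beyond the boundedness of $g_h$.

The integrated variance satisfies analogues of (2.4) and (2.5), so the same proof applies to it.

**Theorem 2.2.** *Suppose that $\int f^2<\infty$, and that*

1. *$\int\!\int_\delta^\infty|\alpha_h(\tau,u)|\,\mathrm d\tau\,\mathrm du=\mathrm o(\log(h^{-1}))$ as $h\to0$, for each $\delta>0$;*
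2. *for small $\tau>0$ the variable $Y_\tau$ has a density, and $f_{Y_\tau}(y)$ tends to a finite limit $f_{X_0'}(0)$ as $(y,\tau)\to(0,0)$.*

*Then, as $h\to0$, uniformly in $T\geqslant1$,*

$$\int\mathrm{Var}(f_h(u))\,\mathrm du=2f_{X_0'}(0)\log(h^{-1})T^{-1}+\mathrm o(\log(h^{-1})T^{-1}). \tag{2.8}$$

**Proof.** Put $A_h(\tau)=\int\alpha_h(\tau,u)\,\mathrm du$. In place of (2.4), the Cauchy–Schwarz inequality gives

$$\int(EZ_0)^2\,\mathrm du\leqslant\Bigl(\int|K|\Bigr)^2\int f^2,\qquad \int|\alpha_h(\tau,u)|\,\mathrm du\leqslant\int EZ_0^2\,\mathrm du=h^{-1}\int K^2.$$

The last bound also holds for $\int E|Z_0Z_\tau|\,\mathrm du$, and this justifies the changes in the order of integration below. We have

$$\int Z_0Z_\tau\,\mathrm du=h^{-1}\int K(a)K(a+\tau Y_\tau/h)\,\mathrm da.$$

Taking expectations and substituting $b=a+\tau y/h$, we obtain in place of (2.5)

$$\tau A_h(\tau)=\iint K(a)K(b)\,f_{Y_\tau}\bigl((b-a)h/\tau\bigr)\,\mathrm da\,\mathrm db-\tau\int(EZ_0)^2\,\mathrm du.$$

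Hence $(\tau+h)A_h(\tau)\to f_{X_0'}(0)$ as $\tau\to0$ and $h/\tau\to0$. Integrate (2.2) over $u$. From (2.6) onwards, the proof of Theorem 2.1 now applies with $A_h(\tau)$ for $\alpha_h(\tau,u)$ and $c=f_{X_0'}(0)$. □

**Remark 2.3.** Theorem 2.2 of Sköld and Hössjer (1999) requires $f$ to be continuous and bounded, and $f^2$ to have an integrable majorant with monotone tails. Only $\int f^2<\infty$ is needed here.

## 3. Rates

If the joint density is bounded but need not converge, (2.7) still gives bounds of the same order.

**Theorem 3.1.** *Let $K\geqslant0$, let $f$ be bounded near $u$, and let assumption 1 of Theorem 2.1 hold. Suppose that for small $\tau>0$ the pair $(X_0,Y_\tau)$ has a density, and that*

$$0\leqslant m\leqslant f_{X_0,Y_\tau}(x,y)\leqslant M<\infty$$

*for all $(x,y,\tau)$ near $(u,0,0)$ with $\tau>0$. Then, as $h\to0$ with $T\geqslant1$,*

$$2m\leqslant\liminf\frac{T\,\mathrm{Var}(f_h(u))}{\log(h^{-1})}\leqslant\limsup\frac{T\,\mathrm{Var}(f_h(u))}{\log(h^{-1})}\leqslant2M. \tag{3.1}$$

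**Proof.** Since $K\geqslant0$, (2.4) and (2.5) show that all limit points of $g_h(\tau)$, as $\tau\to0$ and $h/\tau\to0$, lie in $[m,M]$. As before, with $M$ in place of $c$, it follows that $g_h$ is uniformly bounded on some interval $(0,\delta]$. The last term of (2.7) again vanishes. Fatou's lemma, applied to the bounded first integrand and to its negative, gives (3.1). □

**Remark 3.1.** Take $h=T^{-\beta}$ with $\beta>0$. Under the assumptions of Theorem 3.1 the variance is $\mathrm O((\log T)/T)$, and it has exactly this order if $m>0$. For non-negative kernels this recovers, with explicit constants, the bounds (3.1) and (3.2) of Sköld and Hössjer (1999).

## References

Blanke, D., Bosq, D., 1997. Accurate rates of density estimators for continuous-time processes. Statist. Probab. Lett. 33, 185–191.

Blanke, D., Bosq, D., 2000. A family of minimax rates for density estimators in continuous time. Stochastic Anal. Appl. 18, 871–900.

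Castellana, J.V., Leadbetter, M.R., 1986. On smoothed probability density estimation for stationary processes. Stochastic Process. Appl. 21, 179–193.

Delattre, S., Gloter, A., Yoshida, N., 2020. Rate of estimation for the stationary distribution of stochastic damping Hamiltonian systems with continuous observations. arXiv:2001.10423.

Kasahara, Y., Kotani, S., 1979. On limit processes for a class of additive functionals of recurrent diffusion processes. Z. Wahrsch. Verw. Gebiete 49, 133–153.

Sköld, M., 2001. The asymptotic variance of the continuous-time kernel estimator with applications to bandwidth selection. Stat. Inference Stoch. Process. 4, 99–117.

Sköld, M., Hössjer, O., 1999. On the asymptotic variance of the continuous-time kernel density estimator. Statist. Probab. Lett. 44, 97–106.
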